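# Sample Complexity of Total Variation Minimization Under Finite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-dimensional total variation (TV) minimization recovers a piecewise constant vector from Gaussian measurements once their number passes the statistical dimension $\delta$ of the descent cone. We prove that the threshold is $(1+o(1))\delta$ for every matrix with i.i.d. entries of finite nonzero variance. The entries need not be symmetric or centered. The result is uniform over all nonconstant signals, including those for which $\delta$ is logarithmic in the signal length. Above the threshold, the Gaussian error bound for noisy data holds with exponentially high probability. Two moments cannot be replaced by fewer, and the corresponding statement for $\ell_1$ minimization is false under any finite number of moments.

## I. Introduction

Compressed sensing seeks a structured vector $x\in\mathbb R^n$ from data $y=Ax+e\in\mathbb R^m$, where $\|e\|_2\le\eta$. For a piecewise constant signal, the structure is the sparsity of the differences $(\Omega x)_i=x_i-x_{i+1}$, $1\le i<n$. The usual decoder is

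$$\mathsf P_{\rm TV}:\qquad \min_z\ \|z\|_{\rm TV}:=\|\Omega z\|_1\quad\text{s.t.}\quad\|Az-y\|_2\le\eta .$$

For standard Gaussian $A$, this program passes from failure to success near $m=\delta$, the statistical dimension of the descent cone at $x$ [2]. Daei, Haddadi and Amini [1, Theorem 1] showed that for a signal with $s$ jumps,

$$\delta\le\bar\delta:=n-\frac{3(n-1-s)^2}{\pi(2n+s-4)}.\tag{1}$$

They deduced that $m>(\sqrt{\bar\delta}+t+\tau)^2+1$ Gaussian measurements give error at most $2\eta/\tau$ with probability at least $1-e^{-t^2/2}$.

We remove the Gaussian assumption from this theorem, work with the true threshold $\delta$ in place of $\bar\delta$, and prove the matching converse.

### A. Related Works

The bound (1) refines one of Kabanava, Rauhut and Zhang [3]. Zhang et al. [4] characterized the Gaussian threshold by a denoising problem. Cai and Xu [5] proved that $C\sqrt{sn}\log n$ Gaussian measurements recover all signals with $s$ jumps, and that order $\sqrt{sn}$ is necessary. Krahmer, Kruschel and Sandbichler [6] extended the upper bound to subgaussian matrices. For well-separated jumps, Genzel, März and Seidel [7] showed that order $s\log^2n$ (sub)gaussian measurements suffice. Guntuboyina et al. [8] bounded the same cone in their work on denoising. The non-Gaussian guarantees in [6], [7] need light tails and lose constant or logarithmic factors, so they do not locate the transition.

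The closest earlier result is the universality theorem of Oymak and Tropp [9]. For any convex cone, it places the transition at $\delta+o(n)$ when the entries are independent, standardized and symmetric, with more than four bounded moments. This does not locate the threshold when $\delta$ is much smaller than $n$, as it is for signals with few jumps. Later universality results concern regression and risk minimization [10], [11], and basis pursuit [12].

### B. Outline of the paper

Section II describes the descent cone and lists the Gaussian facts that we use. Section III states the theorem. Section IV gives two examples that mark its limits, and Section V concludes. The remaining proofs are in the Appendix.

### C. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B$ for its unit ball, $\mathbf 1_I$ for the indicator of $I$, and $\mathbf 1$ for the all-ones vector. The vector $g$ and the $m$-row matrix $G$ have i.i.d. standard normal entries. The letter $C$ denotes absolute constants.

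A *partition* $\mathcal P$ divides $\{1,\dots,n\}$ into intervals, called *cells*. Its matrix $\Psi$ has the orthonormal columns $\mathbf 1_I/\sqrt{|I|}$, $I\in\mathcal P$. We put

$$\|h\|_{{\rm TV}(I)}=\sum_{i,\,i+1\in I}|h_i-h_{i+1}|,\qquad\|h\|_{\mathcal P}=\sum_{I\in\mathcal P}\sqrt{|I|}\,\|h\|_{{\rm TV}(I)} .$$

A set $\mathcal T\subseteq\mathcal B$ is *$M$-regular* if some partition with at most $M$ cells satisfies $\|h\|_{\mathcal P}\le\sqrt M$ for all $h\in\mathcal T$.

## II. Convex Geometry

### A. Descent Cones

Let $x$ be nonconstant, and let $\mathcal S=\{i_1<\dots<i_s\}$ be the support of $\Omega x$. Put $\sigma_k=\operatorname{sgn}(\Omega x)_{i_k}$, $i_0=0$, $i_{s+1}=n$ and $\sigma_0=\sigma_{s+1}=0$. The $k$th *block* $(i_{k-1},i_k]$ has length $L_k$. Define

$$V^2=\sum_{k=1}^{s+1}\frac{(\sigma_k-\sigma_{k-1})^2}{L_k},\qquad\Lambda=\sum_{k=1}^{s+1}\log(eL_k),\qquad\Gamma=V\sqrt n+\Lambda .$$

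For small $t>0$ we have $\|x+th\|_{\rm TV}=\|x\|_{\rm TV}+tf(h)$, where

$$f(h)=\sum_{k=1}^s\sigma_k(\Omega h)_{i_k}+\sum_{i\notin\mathcal S}|(\Omega h)_i| .$$

The function $f$ is sublinear, is at most $\|h\|_{\rm TV}$, and is unchanged by adding a multiple of $\mathbf 1$ to $h$. The descent cone is $\mathcal C=\{h:f(h)\le0\}$.

We use two kinds of descent directions. First,

$$-\sigma_k\mathbf 1_{(a,i_k]}\in\mathcal C,\qquad\sigma_k\mathbf 1_{(i_k,b]}\in\mathcal C\qquad(0\le a<i_k<b\le n),\tag{2}$$

because the edge $i_k$ contributes $-1$ to $f$ and the other end contributes at most $1$. Second, let $v$ equal $(\sigma_{k-1}-\sigma_k)/(V^2L_k)$ on the $k$th block. Summation by parts gives

$$f(v)=-1,\qquad\|v\|=1/V.\tag{3}$$

### B. Statistical Dimension

The statistical dimension $\delta(\mathcal K)$ of a closed convex cone is the mean squared norm of the projection of $g$ onto it. We write $\delta=\delta(\mathcal C)$. For a nonempty bounded set $\mathcal T$, let

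$$w(\mathcal T)=\mathbb E\sup_{h\in\mathcal T}\langle g,h\rangle,\qquad\lambda(\mathcal T)=\mathbb E\inf_{h\in\mathcal T}\|Gh\| .$$

The following facts are standard [2], [13]–[15].

- **(G1)** $\delta(\mathcal K)-1\le w(\mathcal K\cap\mathcal B)^2\le\delta(\mathcal K)$. The statistical dimension is monotone, and additive over orthogonal sums. For the cone $\{0\le h_1\le\dots\le h_L\}$ it equals $\frac12\sum_{j\le L}1/j$.
- **(G2)** (Gordon) If $\mathcal T$ consists of unit vectors, then $\lambda(\mathcal T)\ge\sqrt m-1-w(\mathcal T)$.
- **(G3)** (Gordon) If $\mathcal T\subseteq\mathcal B$, then $\mathbb E\min_{\|u\|=1}\sup_{h\in\mathcal T}\langle u,Gh\rangle\ge w(\mathcal T)-\sqrt m-1$.
- **(G4)** (Chevet) $\mathbb E\sup_{\mathcal T}\|Gh\|\le w(\mathcal T)+\sqrt m\sup_{\mathcal T}\|h\|$.
- **(G5)** (Sudakov) A $\gamma$-separated subset of $\mathcal T$ has at most $\exp(Cw(\mathcal T)^2/\gamma^2)$ points.
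- **(G6)** A 1-Lipschitz function $Y$ of $G$ has variance at most $1$ and satisfies $\mathbb Ee^{t(Y-\mathbb EY)}\le e^{t^2/2}$.

## III. Main Result

A *tail profile* is a nonincreasing function $\rho:[0,\infty)\to[0,1]$ that tends to zero. A random matrix $\Xi$ is *$\rho$-admissible* if its entries are independent and

$$\mathbb E\xi_{ij}=0,\qquad\mathbb E\xi_{ij}^2=1,\qquad\mathbb E[\xi_{ij}^2;\,|\xi_{ij}|>L]\le\rho(L)\quad(L\ge0).$$

We consider $A=\Xi+\mu\mathbf 1\mathbf 1^T$ with arbitrary $\mu\in\mathbb R$. Up to scaling, this covers every i.i.d. law of finite nonzero variance.

**Theorem 1.** *Every nonconstant $x\in\mathbb R^n$ satisfies*

$$\Gamma/55\le\delta\le C\,\Gamma.\tag{4}$$

*Fix a tail profile $\rho$ and $\epsilon\in(0,1)$. There are $m_0,c>0$, depending only on $\rho$ and $\epsilon$, such that the following hold for all $n$, all nonconstant $x$, all $\mu$ and all $\rho$-admissible $\Xi\in\mathbb R^{m\times n}$.*

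*(i) Suppose that $\tau>0$, $m\ge m_0$ and*

$$m\ge(1+\epsilon)(\sqrt\delta+\tau)^2.\tag{5}$$

*Then, with probability at least $1-e^{-cm}$, for every $\eta$ and every noise vector of norm at most $\eta$, all solutions $\hat x_\eta$ of $\mathsf P_{\rm TV}$ satisfy*

$$\|\hat x_\eta-x\|\le2\eta/\tau .$$

*(ii) Suppose that $\delta\ge m_0$ and $m\le(1-\epsilon)\delta$. Then, with probability at least $1-\epsilon$, some $z$ satisfies $Az=Ax$ and $\|z\|_{\rm TV}<\|x\|_{\rm TV}$.*

*(iii) Let $\lambda_{\min}(A)=\min\{\|Ah\|:h\in\mathcal C,\ \|h\|=1\}$. If $\mu=0$ and $m\ge m_0$, then*

$$\mathbb E\,\big|\lambda_{\min}(A)-\mathbb E\lambda_{\min}(G)\big|\le\epsilon\sqrt m .$$

**Proof sketch.** The set $\mathcal C\cap\mathcal B$ is $C\delta$-regular. Regularity allows us to truncate the entries in a cell $I$ at a level of order $\sqrt{m|I|}$. Under two moments this alters only $o(m)$ rows, whatever the value of $n$. We then pass to a net of size $e^{O(m)}$ and replace the rows by Gaussian rows. Below the threshold, this comparison yields a descent direction that nearly lies in the kernel. The cone contains a cube of dimension larger than $m$, which lets us correct that direction exactly. Details are in Appendix A.

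**Remark.** We have $\log n\le\Gamma\le5\sqrt{sn}$. The lower bound follows from $\prod_k(eL_k)\ge n$. The upper bound follows from $V^2\le4s$ and $\log(eL)\le2\sqrt L$. Thus $\delta\to\infty$ uniformly in $x$ as $n\to\infty$, and the threshold is $(1+o(1))\delta$ for every sequence of nonconstant signals. For a fixed step function sampled at $n$ points, $\delta\asymp\log n$, whereas $\bar\delta$ in (1) always exceeds $n/2$.

The proof also gives a guarantee for all signals at once. It removes both the logarithm and the subgaussian assumption from the sampling rate in [6].

**Corollary 1.** *There are an absolute constant $C_0$ and constants $m_0,c>0$ depending only on $\rho$ with the following property. If $1\le s<n$ and $m\ge\max\{m_0,C_0\sqrt{sn}\}$, then, with probability at least $1-e^{-cm}$, the bound $\|\hat x_\eta-x\|\le4\eta/\sqrt m$ holds for all $x$ with at most $s$ jumps and all noise of norm at most $\eta$.*

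### A. Discussion

The contribution is (i)–(iii). Relative to [9], the uncertainty in the TV threshold drops from $o(n)$ to $o(\delta)$, two moments suffice, and symmetry is not needed. The estimate (4) is a tool, and related upper bounds appear in [8].

Several ideas in the proof are borrowed. Separating the large coordinates before a Lindeberg replacement is due to Oymak and Tropp [9]. Comparing soft minima over a net is used in [9], [11]. Weighted inequalities obtained from interpolating dual vectors appear in [16]. The new steps are the estimate for regular sets under two moments and the exact correction by a cube.

We do not determine the width of the transition. For Gaussian matrices, the classical bounds [2], [13] have sharper lower-order terms than (5).

## IV. Examples

Part (a) below shows that the moment exponent in Theorem 1 is optimal. Part (b) shows that Theorem 1 has no analogue for general descent cones. The obstruction, a column dominated by one large entry, is known from work of Lecué and Mendelson [17]. Let $e_1=(1,0,\dots,0)^T$.

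**Proposition 1.** *The following failures occur with probability tending to one as $n\to\infty$, for noiseless data and i.i.d. symmetric entries.*

*(a) For some law with finite moments of every order below $2$, $\mathsf P_{\rm TV}$ fails to recover $e_1$ from $\lfloor\sqrt n\log n\rfloor$ measurements, although $\delta\le C\sqrt n$.*

*(b) For each $p\ge2$ and some law with finite $p$th moment, $\ell_1$ minimization fails to recover $e_1$ from $\lfloor n^{1/(p+2)}\rfloor$ measurements, although its Gaussian threshold is $O(\log n)$.*

*Proof.* For large $t$, let $\mathbb P\{|\xi|>t\}$ equal $t^{-2}\log^4t$ in (a) and $t^{-p-1}$ in (b). Put $a=\mathbb E|\xi|$. In both cases $n\,\mathbb P\{|\xi|>9am\}/\log m\to\infty$.

Call a column $j\ge2$ *good for row $i$* if $|A_{ij}|>9am$ and $\sum_{i'\ne i}|A_{i'j}|\le2am$. By Markov's inequality this has probability at least $\frac12\mathbb P\{|\xi|>9am\}$. Hence, with probability tending to one, every row has a good column, and also $\|Ae_1\|_1\le2am$.

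Choose one good column for each row. These columns are distinct and form a square matrix $M$ with $\|Mu\|_1\ge7am\|u\|_1$ for all $u$. So some $z$ satisfies $Az=Ae_1$ and $\|z\|_1\le2/7$. Then $\|z\|_{\rm TV}\le4/7$, whereas $\|e_1\|_1=\|e_1\|_{\rm TV}=1$. ∎

## V. Conclusion

To first order, the number of measurements needed by one-dimensional TV minimization is the same for all i.i.d. matrices of finite nonzero variance, at every sparsity level. The width of the transition under such weak assumptions, and the corresponding question for images, are not settled here.

## Appendix: Proofs

We enlarge $\rho$ so that $G$ is also $\rho$-admissible. For $R\in[1,\infty]$ put

$$F_R(X,\mathcal T)=\inf_{h\in\mathcal T}\sum_i\min\{(Xh)_i^2,R^2\}.$$

### A. Proof of Theorem 1

We use four lemmas, which are proved in the following subsections.

**Lemma 1.** *We have $\Gamma\le55\delta$. For every $q\ge1$ there are a partition $\mathcal P$ with $N\le6q\Gamma$ cells and a vector $b$ with $\|b\|\le Cq^{3/2}\sqrt\Gamma$ such that*

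$$\|h\|_{\mathcal P}\le\sqrt{6\Gamma/q}\,\|h\|\quad\text{for all }h\in\mathcal C,\tag{6}$$

$$f(b+\Psi\zeta)<0\quad\text{whenever }\|\zeta\|_\infty\le1.\tag{7}$$

**Lemma 2.** *Let $\mathcal P$ have $N$ cells, let $\alpha>0$, and let $X_1,\dots,X_n$ be independent. Suppose that for each cell $I$ and each $j\in I$, the variable $X_j$ is either standard normal, or a sum of independent centered variables bounded by $\alpha\sqrt{|I|}$ with total variance at most $1$. Then*

$$\mathbb E\sup\{\langle X,r\rangle:\|r\|\le\gamma,\ \|r\|_{\mathcal P}\le W\}\le\gamma\sqrt N\,(1+C\alpha^{-2})+6\alpha W .$$

*In particular, an $M$-regular set has $w(\mathcal T)\le C\sqrt M$.*

**Lemma 3.** *There is a tail profile $\rho'$, depending only on $\rho$, such that $\mathbb E[Y^2;|Y|>R]\le\rho'(R)$ whenever $Y=h_0+\sum_{j\ge1}h_j\xi_j$, the row $(\xi_j)$ is $\rho$-admissible, and $\sum_{j\ge0}h_j^2\le1$.*

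**Lemma 4.** *Fix $\rho$, $K\ge1$ and an accuracy $\epsilon\in(0,1)$. There are $R\ge1$ and $c,m_0>0$, depending only on these, with the following property. Let $m\ge m_0$ and let $n$ be arbitrary. Let $\Xi\in\mathbb R^{m\times n}$ be $\rho$-admissible, possibly with its last column replaced by $\mathbf 1$. Then every nonempty $Km$-regular set $\mathcal T$ satisfies*

$$\mathbb P\{F_R(\Xi,\mathcal T)\ge\lambda(\mathcal T)^2-\epsilon m\}\ge1-e^{-cm},\tag{8}$$

$$\mathbb EF_\infty(\Xi,\mathcal T)\le\lambda(\mathcal T)^2+\epsilon m.\tag{9}$$

Lemma 1 with $q=1$ shows that $\mathcal C\cap\mathcal B$ is $6\Gamma$-regular. Lemma 2 and (G1) then give the upper bound in (4). From now on we may assume that $\epsilon\le1/2$ and that $m_0$ is large.

**Part (i).** Let $\mathcal T$ be the set of unit vectors in $\mathcal C\times\mathbb R$. Give the last coordinate its own cell. Since $6\Gamma+1\le331m$, the set $\mathcal T$ is $331m$-regular. Also $w(\mathcal T)\le\sqrt{\delta+1}$.

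Condition (5) implies $\sqrt\delta+\tau\le(1-\epsilon/4)\sqrt m$. By (G2),

$$\lambda(\mathcal T)\ge\sqrt m-\sqrt\delta-2\ge\tau+\epsilon\sqrt m/8 .$$

Apply (8) to $[\Xi,\mathbf 1]$ with accuracy $\epsilon^2/64$. With probability at least $1-e^{-cm}$,

$$\|\Xi h+a\mathbf 1\|\ge\tau\|h\|\qquad(h\in\mathcal C,\ a\in\mathbb R).$$

Taking $a=\mu\langle\mathbf 1,h\rangle$ gives $\|Ah\|\ge\tau\|h\|$ on $\mathcal C$. The error $h=\hat x_\eta-x$ lies in $\mathcal C$ and has $\|Ah\|\le2\eta$. This proves (i).

**Part (ii).** Appending rows makes the desired event smaller, so assume $m=\lfloor(1-\epsilon)\delta\rfloor$. Then $\Gamma\le165m$ and $\sqrt\delta\ge(1+\epsilon/2)\sqrt m$. The cone $\mathcal C_0=\mathcal C\cap\mathbf 1^\perp$ has statistical dimension $\delta-1$. Hence

$$w(\mathcal C\cap\mathcal B)\ge w(\mathcal C_0\cap\mathcal B)\ge(1+\epsilon/3)\sqrt m.\tag{10}$$

Take $\mathcal P$ and $b$ from Lemma 1. Lemma 2 with $\alpha=q^{1/3}$ gives

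$$w(\mathcal C\cap\mathcal B)\le\sqrt N+Cq^{-1/6}\sqrt\Gamma .$$

We can therefore fix $q$, depending only on $\epsilon$, so that $\sqrt N\ge(1+\epsilon/4)\sqrt m$.

*Step 1: small residuals can be corrected.* The cells are disjoint, so the $N\times m$ matrix $(\Xi\Psi)^T$ has independent entries. It is $\rho'$-admissible by Lemma 3. The unit sphere of $\mathbb R^m$ is $N$-regular, using singleton cells. For $N$ rows, its value of $\lambda$ is at least $\sqrt N-1-\sqrt m\ge\epsilon\sqrt N/6$.

Apply (8) with accuracy $\epsilon^2/72$, and use $\min\{t^2,R^2\}\le R|t|$. With probability at least $1-\epsilon/3$,

$$\|(\Xi\Psi)^Tu\|_1\ge c_1m\|u\|\qquad(u\in\mathbb R^m),$$

where $c_1=c_1(\rho,\epsilon)>0$. Comparing support functions, we get

$$\{\Xi\Psi\zeta:\|\zeta\|_\infty\le1\}\supseteq c_1m\,\mathcal B.\tag{11}$$

*Step 2: approximate kernel vectors.* Put $b^\pm=b\pm(\|b\|+2\sqrt N)\mathbf 1/\sqrt n$. These vectors lie in $\mathcal C$ and have norm at most $C_1\sqrt m$, where $C_1=C_1(\epsilon)$. For $\|\zeta\|_\infty\le1$,

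$$f(b^\pm+\Psi\zeta)<0,\qquad\pm\langle\mathbf 1,b^\pm+\Psi\zeta\rangle>0.\tag{12}$$

Let $C_2=9C_1/\epsilon$ and

$$\mathcal T^\pm=\mathcal B\cap\frac{b^\pm+\mathcal C_0}{C_2\sqrt m}.$$

These are nonempty compact subsets of $\mathcal C\cap\mathcal B$, so they are $990m$-regular.

Fix a sign. By (10), (G3) and (G6), the convex set $G(\mathcal C_0\cap\mathcal B)$ contains $(\epsilon\sqrt m/4)\mathcal B$ with probability at least $3/4$. Also $\|Gb^\pm\|\le2C_1m$ with probability at least $3/4$. When both events occur, some $h\in\mathcal C_0$ with $\|h\|\le8C_1\sqrt m/\epsilon$ satisfies $G(h+b^\pm)=0$. Thus $\inf_{\mathcal T^\pm}\|Gh\|$ has median zero. Its variance is at most $1$, so $\lambda(\mathcal T^\pm)\le1$.

Now apply (9) with accuracy $\epsilon c_1^2/(6C_2^2)$ or smaller, and use Markov's inequality. For each sign, with probability at least $1-\epsilon/3$, some $h^\pm\in\mathcal C_0$ satisfies

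$$\|\Xi(h^\pm+b^\pm)\|\le c_1m .$$

*Step 3: an exact kernel vector.* The three events of Steps 1 and 2 hold together with probability at least $1-\epsilon$. By (11) there are then $\zeta^\pm\in[-1,1]^N$ with

$$d^\pm:=h^\pm+b^\pm+\Psi\zeta^\pm\in\ker\Xi .$$

By (12), $f(d^\pm)<0$ and $\pm\langle\mathbf 1,d^\pm\rangle>0$. Some convex combination $d$ of $d^+$ and $d^-$ is orthogonal to $\mathbf 1$. It satisfies $Ad=0$ and $f(d)<0$. Take $z=x+td$ with $t>0$ small.

**Part (iii).** Let $\epsilon'=\epsilon^2/4$, and let $\mathcal T$ be the set of unit vectors in $\mathcal C$.

If $\delta\le2m$, then $\mathcal T$ is $660m$-regular. Write $F=F_\infty(\Xi,\mathcal T)$ and $\lambda=\lambda(\mathcal T)\le\sqrt m$. Since $F\ge F_R(\Xi,\mathcal T)$, Lemma 4 with accuracy $\epsilon'$ gives

$$\mathbb E|F-\lambda^2|=\mathbb E(F-\lambda^2)+2\,\mathbb E(\lambda^2-F)_+\le3\epsilon'm+2me^{-cm}\le\epsilon^2m .$$

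The claim follows from $|\sqrt F-\lambda|^2\le|F-\lambda^2|$.

If $\delta>2m$, part (ii) shows that each of $\lambda_{\min}(\Xi)$ and $\lambda_{\min}(G)$ vanishes with probability at least $1-\epsilon'$. Each has second moment at most $m$, hence mean at most $\sqrt{\epsilon'm}=\epsilon\sqrt m/2$. ∎

### B. Proof of Lemma 1

*The lower bound on $\delta$.* By (2), $\mathcal C$ contains an orthogonal sum, over the blocks, of cones isometric to $\{0\le h_1\le\dots\le h_{L_k}\}$. Since $\sum_{j\le L}1/j\ge\frac12\log(eL)$, (G1) gives $\Lambda\le4\delta$.

By Cauchy–Schwarz, $V\sqrt n\ge\sum_k|\sigma_k-\sigma_{k-1}|\ge2$. Also $V\sqrt n\le2n$. So $p=\lfloor V\sqrt n/2\rfloor$ lies in $[1,n]$. Take $p$ disjoint intervals of length $\lfloor n/p\rfloor\ge n/(2p)$. Let $u$ equal $\pm n^{-1/2}$ on each of them and zero elsewhere. Then $\|u\|\le1$ and $\|u\|_{\rm TV}\le V$, so $(u+Vv)/2\in\mathcal C\cap\mathcal B$ by (3).

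Choosing each sign to match the sum of $g$ on its interval gives $2\sqrt\delta\ge\sqrt{p/\pi}$. Hence $V\sqrt n\le4p\le16\pi\delta$, and $\Gamma\le55\delta$.

*A weighted inequality.* Put $\ell=\sqrt n/V$ and

$$\omega_i=\sqrt{\min\{\operatorname{dist}(i,\mathcal S),\ell\}}\qquad(0\le i\le n).$$

Within a block, the distance moves between $d-1$ and $d$ at most twice. Since $(\sqrt d-\sqrt{d-1})^2\le1/d$, we get $\sum_i(\omega_i-\omega_{i-1})^2\le2\Lambda$.

Let $\bar z$ interpolate linearly the values $\bar z_{i_k}=\sigma_k$, $0\le k\le s+1$. Put $z_i=\bar z_i(1-\omega_i/\sqrt\ell)$. Then $z_0=z_n=0$, $z_{i_k}=\sigma_k$ and $1-|z_i|\ge\omega_i/\sqrt\ell$. The increments of $z$ have Euclidean norm at most $V+\sqrt{2\Lambda/\ell}$. For $h\in\mathcal C$,

$$0\ge f(h)\ge\sum_{i=1}^n(z_i-z_{i-1})h_i+\sum_{i=1}^{n-1}(1-|z_i|)\,|(\Omega h)_i| .$$

Therefore

$$\sum_i\omega_i|(\Omega h)_i|\le(V\sqrt\ell+\sqrt{2\Lambda})\|h\|\le\sqrt{3\Gamma}\,\|h\|.\tag{13}$$

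*The partition.* Split each interior block into two halves whose lengths differ by at most one. Call the nonempty halves and the two outer blocks *arms*. Number the points of an arm by their *depth* $1,2,\dots$ from the adjacent jump.

Divide an arm of length $L$ into *groups* of depths $(\lfloor a/2\rfloor,a]$, for $a=L,\lfloor L/2\rfloor,\lfloor L/4\rfloor,\dots,1$. There are at most $2\sum_k(1+\log_2L_k)\le3\Lambda$ groups. Every depth in a group $\mathcal G$ is at least $|\mathcal G|$. The edge between depths $d$ and $d+1$ has distance $d$ from $\mathcal S$. So each edge $i$ inside $\mathcal G$ has $\omega_i^2\ge\min\{|\mathcal G|,\ell\}$.

Put $y_{\mathcal G}=\min\{|\mathcal G|,\ell\}/q$. If $y_{\mathcal G}<1$, cut $\mathcal G$ into singletons. Otherwise cut it into cells with lengths in $[\lfloor y_{\mathcal G}\rfloor,2\lfloor y_{\mathcal G}\rfloor)$. Every cell has $|I|\ge y_{\mathcal G}/2$, so

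$$N\le2q\sum_{\mathcal G}(1+|\mathcal G|/\ell)\le2q(3\Lambda+V\sqrt n)\le6q\Gamma .$$

Every edge $i$ inside a cell $I$ has $|I|\le2\omega_i^2/q$. Thus (13) implies (6).

*The cube.* For each cell we choose a vector $k_I$ with $k_I\pm\mathbf 1_I\in\mathcal C$.

If its group has $|\mathcal G|>\ell$, take $k_I=2v$. This works by (3).

Otherwise, let $u_d$ be the signed indicator from (2) of the depths $1,\dots,d$ in the same arm, with $u_0=0$. If $I$ consists of the depths $(d,d']$, then $\mathbf 1_I=\pm(u_{d'}-u_d)$. Take $k_I=u_d+u_{d'}$.

By sublinearity, $b=Vv+\sum_Ik_I/\sqrt{|I|}$ satisfies (7). To bound its norm, note that $\|Vv\|=1$ and

$$\sum_{I\subseteq\mathcal G}|I|^{-1/2}\le|\mathcal G|\,(2/y_{\mathcal G})^{3/2}.$$

The groups with $|\mathcal G|>\ell$ contribute a vector of norm at most

$$(2/V)\,n\,(2q/\ell)^{3/2}\le Cq^{3/2}(V\sqrt n)^{1/2}.$$

Any other group, with largest depth $a$, contributes a vector supported on the depths $1,\dots,a$ of its arm, with entries bounded by $Cq^{3/2}a^{-1/2}$. Successive values of $a$ differ by a factor of at least two, so the total at depth $d$ is at most $Cq^{3/2}d^{-1/2}$. Summing squares over all arms gives at most $Cq^3\Lambda$. ∎

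### C. Proof of Lemma 2

The component $\Psi\Psi^Tr$ contributes at most $\gamma\,\mathbb E\|\Psi^TX\|\le\gamma\sqrt N$. Removing it preserves both constraints. So assume that $r$ has mean zero on every cell.

Fix a cell $I$ and put $B=\alpha\sqrt{|I|}$. For an interval $J\subseteq I$, write $X(J)=\sum_{j\in J}X_j$. Let $Z_J$ be the maximum of $|X(J')|$ over the subintervals $J'$ of $J$. We claim that

$$\mathbb E(Z_J-6B)_+^2\le C|J|^3/B^4.\tag{14}$$

Put $a=|J|/B^2$. If $a>1$, Doob's inequality gives $\mathbb EZ_J^2\le16|J|$, which suffices.

Suppose $a\le1$. Both kinds of variables satisfy $\log\mathbb Ee^{tX_j}\le(e^{|t|B}-1)/B^2$; for bounded summands this follows from Bennett's estimate [15]. Doob's maximal inequality with $tB=\log(1+u/a)$ gives

$$\mathbb P\{Z_J\ge2uB\}\le2(ea/u)^u\le2a^3(e/u)^u\qquad(u\ge3).$$

Integration yields (14).

Now let $y\ge0$ be a vector on $I$ that vanishes somewhere in $I$. For $t>0$, let $\mathcal J_t$ be the family of maximal intervals of $\{y>t\}$. Each has its own boundary edge inside $I$, so $\int_0^\infty|\mathcal J_t|\,dt\le\|y\|_{{\rm TV}(I)}$. Hence, for $\nu>0$,

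$$\langle X,y\rangle-6B\|y\|_{{\rm TV}(I)}-\nu\|y\|^2\le\int_0^\infty\sum_{J\in\mathcal J_t}\big(X(J)-6B-2\nu t|J|\big)\,dt.\tag{15}$$

For each $k\ge0$ with $2^k\le|I|$, cut $I$ into consecutive pieces of length $2^k$, the last possibly shorter. There are at most $2|I|/2^k$ pieces. To each piece attach the window $U\subseteq I$ formed by it and the next two pieces.

For fixed $t$, a piece contains the left endpoint of at most one $J\in\mathcal J_t$ with $2^k\le|J|<2^{k+1}$, and that $J$ lies in its window. So the right side of (15) is at most

$$\sum_k\sum_U\int_0^\infty(Z_U-6B-2\nu t2^k)_+\,dt=\sum_k\sum_U\frac{(Z_U-6B)_+^2}{4\nu2^k}.$$

This does not depend on $y$. By (14), its mean is at most

$$\frac{C|I|}{\nu B^4}\sum_{2^k\le|I|}2^k\le\frac{C}{\nu\alpha^4}.$$

Apply this on every cell to $(X,r_+)$ and to $(-X,r_-)$. The variations of $r_+$ and $r_-$ add up to that of $r$, and so do their squared norms. The expected supremum is therefore at most $6\alpha W+\nu\gamma^2+CN/(\nu\alpha^4)$. Optimizing over $\nu$ proves the bound. The last assertion is the case $\alpha=\gamma=1$. ∎

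### D. Proof of Lemma 3

For $L\ge1$, let $Y''$ be the centered version of $\sum_jh_j\xi_j1_{\{|\xi_j|>L\}}$, and put $Y'=Y-Y''$. Independence gives $\mathbb EY''^2\le\rho(L)$ and $\mathbb EY'^4\le CL^2$. By considering which of $|Y'|$ and $|Y''|$ is larger, we get

$$Y^21_{\{|Y|>R\}}\le4Y''^2+4Y'^21_{\{|Y'|>R/2\}} .$$

For $R\ge1$ and $L=\sqrt R$, the mean is at most $4\rho(\sqrt R)+C/R$. It is also always at most $1$. ∎

### E. Proof of Lemma 4

It suffices to prove the bounds with $C\epsilon$ in place of $\epsilon$. Choose $R\ge1$ with $\rho'(R)\le\epsilon$, and define $\gamma\in(0,1)$ by $R^2\sqrt K\gamma^{1/3}=\epsilon$. Let $\mathcal P$ be a partition witnessing the regularity of $\mathcal T$. Below, "large $m$" and $o(m)$ depend only on $\rho$, $K$ and $\epsilon$.

*Step 1: a net and its classes.* Let $\mathcal N$ be a maximal $\gamma$-separated subset of $\mathcal T$. By Lemma 2 and (G5), $|\mathcal N|\le e^{K'm}$ with $K'=CK/\gamma^2$. Put $\beta=(K'+1)/\epsilon$.

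Let $\kappa\in(0,1)$ be a constant, to be fixed in Step 2. Divide $\mathcal N$ into classes according to the set $\{j:|h_j|>\kappa\}$, which has at most $\kappa^{-2}$ elements. For $h\in\mathcal T$ and $j\in I$,

$$\sqrt{|I|}\,|h_j|\le\|h\|+\|h\|_{\mathcal P}\le2\sqrt{Km}.$$

So coordinates above $\kappa$ occur only in cells of length at most $4Km/\kappa^2$. These cells contain at most $4K^2m^2/\kappa^2$ points in total. The number $P$ of classes thus satisfies

$$\log P\le\kappa^{-2}\log(1+4K^2m^2/\kappa^2)=o(m),\tag{16}$$

regardless of $n$. Steps 2 and 3 show that every class $\mathcal U$ satisfies

$$\big|\mathbb EF_{R'}(\Xi,\mathcal U)-\lambda(\mathcal U)^2\big|\le C\epsilon m\qquad(R'\in\{R,\infty\}).\tag{17}$$

*Step 2: replacing columns.* Let $J$ consist of the large coordinates of $\mathcal U$ and the index $n$. Let $H$ agree with $\Xi$ on the columns in $J$, and with an independent $G$ elsewhere. Put $\theta=e^{-\beta R^2}$, and for $\vartheta\in\{0,\theta\}$ define

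$$S_\vartheta(X)=-\frac1\beta\log\sum_{h\in\mathcal U}\prod_{i=1}^m\big(e^{-\beta(Xh)_i^2}+\vartheta\big).$$

The ratio of $e^{-\beta t^2}+\theta$ to $e^{-\beta\min\{t^2,R^2\}}$ lies in $[1,2]$. By the choice of $\beta$,

$$|S_\theta(X)-F_R(X,\mathcal U)|\le\epsilon m,\qquad|S_0(X)-F_\infty(X,\mathcal U)|\le\epsilon m.\tag{18}$$

We change the $m$ factors one at a time, altering either the value of $\vartheta$ in a factor or the law of its row $a$. Condition on the other rows. Their factors define a probability measure $\pi$ on $\mathcal U$ that is independent of $a$. The part of the expression that depends on the chosen factor is

$$\Delta_\vartheta(a)=-\frac1\beta\log\Big(\vartheta+\int e^{-\beta\langle a,h\rangle^2}d\pi(h)\Big).$$

First we change $\vartheta$. Using Jensen's inequality for the last bound,

$$\min\{\Delta_0,R^2\}-\frac{\log2}\beta\le\Delta_\theta\le\Delta_0\le\int\langle a,h\rangle^2d\pi .$$

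By convexity and Lemma 3,

$$0\le\mathbb E(\Delta_0-\Delta_\theta)\le\int\mathbb E\big(\langle a,h\rangle^2-R^2\big)_+d\pi+\epsilon\le2\epsilon .$$

Summing over the rows gives $|\mathbb ES_0(X)-\mathbb ES_\theta(X)|\le2\epsilon m$ for $X=\Xi$ and for $X=H$.

Next we change the law of $a$. Since $\theta>0$, the chain rule and Hölder's inequality give

$$|\partial_j^r\Delta_\theta|\le D\int|h_j|^r\,d\pi\qquad(r=1,2,3),$$

with $D=D(\beta,R)$. For $j\notin J$, replace $a_j$ by a standard normal variable, and expand to second order at $a_j=0$. The polynomial terms have equal means for the two laws. Each remainder has mean absolute value at most

$$D\,\mathbb E\min\{a_j^2,\kappa|a_j|^3\}\int h_j^2\,d\pi\le D\big(\rho(\kappa^{-1/2})+\sqrt\kappa\big)\int h_j^2\,d\pi .$$

Fix $\kappa$ so that $2D(\rho(\kappa^{-1/2})+\sqrt\kappa)\le\epsilon$. Summing over $j$ and over the rows gives $|\mathbb ES_\theta(\Xi)-\mathbb ES_\theta(H)|\le\epsilon m$.

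By (18), both $\mathbb EF_R(\Xi,\mathcal U)$ and $\mathbb EF_\infty(\Xi,\mathcal U)$ are now within $C\epsilon m$ of $\mathbb EF_\infty(H,\mathcal U)$.

*Step 3: the remaining columns.* Let $\Xi_J$ be the submatrix formed by the columns in $J$. For large $m$, take a polar decomposition $\Xi_J=O(\Xi_J^T\Xi_J)^{1/2}$, where $O$ has orthonormal columns. We have $(\sqrt t-\sqrt m)^2\le|t-m|$, and the nuclear norm is at most the sum of the absolute entries. Hence

$$\mathbb E\|\Xi_J-\sqrt m\,O\|_F^2\le\sum_{j,j'\in J}\mathbb E\big|(\Xi_J^T\Xi_J-m\,\mathrm{Id})_{jj'}\big|=o(m).$$

Indeed, $|J|\le\kappa^{-2}+1$, and each off-diagonal term is at most $\sqrt m$. Truncation at $m^{1/4}$ bounds each diagonal term by $m^{3/4}+2m\rho(m^{1/4})$.

Replacing $\Xi_J$ by $\sqrt m\,O$ in $H$ therefore changes $(\mathbb EF_\infty)^{1/2}$ by $o(\sqrt m)$. After this replacement, the law of $F_\infty$ does not depend on $O$, because the other columns are Gaussian and independent of $O$. The same argument applies with $G$ in place of $\Xi$. Both $\mathbb EF_\infty(H,\mathcal U)$ and $\mathbb EF_\infty(G,\mathcal U)$ are at most $m$, so they differ by $o(m)$. By (G6), the latter is within $1$ of $\lambda(\mathcal U)^2$. This proves (17).

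*Step 4: the error of the net.* Let

$$\mathcal E=\{h-h':h,h'\in\mathcal T,\ \|h-h'\|\le\gamma\},\qquad\alpha=\gamma^{1/3}.$$

For every $X$ allowed in Lemma 2, including $X=g$,

$$\mathbb E\sup_{r\in\mathcal E}\langle X,r\rangle\le C\gamma^{1/3}\sqrt{Km}=C\epsilon\sqrt m/R^2.\tag{19}$$

We use this to bound

$$Q=\sup_{r\in\mathcal E}\sum_i\min\{1,|(\Xi r)_i|\}.$$

For $j\in I$, replace each random entry $\xi_{ij}$ by zero if $|\xi_{ij}|>\frac12\alpha\sqrt{m|I|}$. Put $\rho_m=\rho(\alpha\sqrt m/2)$. The probability that a given row changes is at most

$$\sum_I|I|\,\frac{4\rho_m}{\alpha^2m|I|}\le\frac{4K\rho_m}{\alpha^2}=o(1).$$

In the same way, the mean of a truncated row has squared norm at most $4K\rho_m^2/\alpha^2=o(1)$, leaving aside the constant column.

Let $\tilde\xi_i$ be the centered truncated row. Its entry in the constant column, if there is one, is zero, and that column contributes at most $\gamma m$ to $Q$. Also $\mathbb E|\langle\tilde\xi_i,r\rangle|\le\gamma$ for $r\in\mathcal E$. Symmetrization and contraction [14], with independent random signs $\varsigma_i$, give

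$$\mathbb EQ\le o(m)+2\gamma m+C\,\mathbb E\sup_{r\in\mathcal E}\Big\langle\sum_i\varsigma_i\tilde\xi_i,\,r\Big\rangle .$$

Conditionally on the signs, $X=m^{-1/2}\sum_i\varsigma_i\tilde\xi_i$ satisfies the hypotheses of Lemma 2. By (19), $R^2\,\mathbb EQ\le C\epsilon m$ for large $m$.

*Step 5: proof of (8).* Changing one row changes $Q$ by at most $1$, and $F_R(\Xi,\mathcal U)$ by at most $R^2$. Apply the bounded differences inequality [15] to each of these, and take a union bound using (16). By (17) and $\lambda(\mathcal U)\ge\lambda(\mathcal T)$, with probability at least $1-e^{-cm}$,

$$R^2Q\le C\epsilon m,\qquad F_R(\Xi,\mathcal N)\ge\lambda(\mathcal T)^2-C\epsilon m .$$

For $R\ge1$,

$$\big|\min\{t^2,R^2\}-\min\{t'^2,R^2\}\big|\le2R^2\min\{1,|t-t'|\}.$$

Hence $F_R(\Xi,\mathcal T)\ge F_R(\Xi,\mathcal N)-2R^2Q$, which proves (8).

*Step 6: proof of (9).* By (G6), followed by (G4), (16) and (19),

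$$\min_{\mathcal U}\lambda(\mathcal U)\le\lambda(\mathcal N)+\sqrt{2\log P}\le\lambda(\mathcal T)+w(\mathcal E)+\gamma\sqrt m+o(\sqrt m)\le\lambda(\mathcal T)+C\epsilon\sqrt m .$$

Since $F_\infty(\Xi,\mathcal T)\le F_\infty(\Xi,\mathcal U)$ and $\lambda(\mathcal T)\le\sqrt m$, applying (17) to a minimizing class proves (9). ∎

### F. Proof of Corollary 1

A descent direction at a signal with at most $s$ jumps satisfies

$$\|h\|_{\rm TV}\le2\sum_{i\in\mathcal S}|(\Omega h)_i|\le4\sqrt s\,\|h\| .$$

Let $\mathcal T$ consist of all unit vectors $(h,a)\in\mathbb R^{n+1}$ in which $h$ is such a direction. Use at most $2\sqrt{sn}$ cells of length at most $2\sqrt{n/s}$, and one more cell for $a$. This shows that $\mathcal T$ is $32\sqrt{sn}$-regular.

If $C_0$ is large, then $\mathcal T$ is $m$-regular, and Lemma 2 and (G2) give $\lambda(\mathcal T)\ge\frac34\sqrt m$. Apply (8) to $[\Xi,\mathbf 1]$ with accuracy $1/4$. We obtain $\|Ah\|\ge\frac12\sqrt m\,\|h\|$ for all these directions, and conclude as in part (i). ∎
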